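# The SONET Ring Loading Problem Is Polynomial with Two Demand Weights and NP-Hard with Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the set of demand weights determines the complexity of solving the SONET Ring Loading Problem exactly. If the weights take two values, however large, we give a strongly polynomial algorithm. For three values we give a reduction from Clique which works for *every* triple whose height exceeds a fixed polynomial in the number of vertices. The height is the largest term in a reduced ratio of two weights. In particular the problem is strongly NP-hard for the weights $\{r,r+1,r+2\}$ and for the weights $\{1,2,2^j\}$, with $r$ or $j$ part of the input. Together with a dynamic program for bounded height, this classifies all families of weight sets, taken up to scaling. Unless NP has polynomial-size circuits for infinitely many input lengths, a family is polynomially solvable if and only if its sets of three or more weights have bounded height.

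*Keywords:* Communications. Programming, integer: algorithms. Computational complexity.

## 1 Introduction

In a bidirectional SONET ring each demand is sent, without splitting, in one of the two directions, and the most heavily loaded link determines the equipment to be installed. The Ring Loading Problem asks for the routing which minimizes this load.

Cosares and Saniee [2] introduced the problem and proved it NP-hard by a reduction from Partition. Schrijver, Seymour and Winkler [13] showed that the continuous relaxation can be rounded with an error of at most $3/2$ times the largest weight. The constant was lowered in [14], [3] and, to $5/4$, in [15]. Khanna [10] gave a polynomial time approximation scheme.

Much less is known about exact solution. Dell'Amico, Labbé and Maffioli [4] developed a branch-and-bound algorithm and found that its performance depends on the range of the weights. They noted that the only case known to be polynomial was that of unit weights [6, 7]. Twenty years later Skutella [14] listed the same case, and recorded strong NP-hardness as an open question.

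We determine how far this tractable case extends. Our two main results are that two arbitrary weights can be handled in strongly polynomial time, and that any three weights encode Clique unless they are small multiples of a common unit, where "small" is measured against the size of the graph. Hence neither divisibility, which is typical of transmission hierarchies, nor near equality of the weights makes the problem easy.

In Section 2 we formulate the problem and state the classification, with the complexity assumption it needs. Section 3 presents the algorithm for two weights and Section 4 the reduction for three. Section 5 treats the remaining case and completes the proof of the classification.

## 2 Formulation and main result

We use the model of [4]. The ring has nodes $1,\dots,n$ in clockwise order and edge set $E=\{1,\dots,n\}$. Edge $\ell$ joins nodes $\ell$ and $\ell+1$ modulo $n$, and edge $n$ is also called edge $0$. Each demand $i\in D=\{1,\dots,m\}$ has an origin $o_i$, a destination $d_i\ne o_i$ and a positive integer weight $w_i$. Each edge $\ell$ has an integer *preload* $t_\ell\ge0$.

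Let $\Pi_i^+$ and $\Pi_i^-$ be the clockwise and counter-clockwise paths from $o_i$ to $d_i$. A *routing* is a vector $x\in\{0,1\}^D$, where $x_i=1$ means that $i$ uses $\Pi_i^+$. The problem is

$$
(P)\qquad z^*=\min_x\ \max_{\ell\in E}\ (F_\ell+t_\ell),\qquad
F_\ell=\sum_{i:\,\ell\in\Pi_i^+}w_ix_i+\sum_{i:\,\ell\in\Pi_i^-}w_i(1-x_i).
$$

For edges $r\ne s$, let $C_{r,s}$ be the set of demands whose ends are separated by deleting $r$ and $s$. Each of them uses exactly one of the two edges, and every other demand uses both or neither. We put $C_{r,r}=\emptyset$.

For $U\subseteq D$ write $w(U)=\sum_{i\in U}w_i$ and $X(U)=\sum_{i\in U}w_ix_i$. We will twice meet instances in which $o_i\le h<d_i$ for some $h$ and all $i$. With $U_r=\{i:o_i\le r\}$ and $V_s=\{i:d_i\le s\}$, we then have

$$F_r=2X(U_r)-X(D)+w(D\setminus U_r),\qquad 0\le r\le h,\tag{1}$$

$$F_s=X(D)-2X(V_s)+w(V_s),\qquad h\le s\le n.\tag{2}$$

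The *height* of a finite set $S$ of positive integers is

$$H(S)=\max\{u/\gcd(u,v):u,v\in S\}.$$

It is at most $\max S$ and is invariant under scaling. Given a family $\mathcal S$ of such sets, let $P(\mathcal S)$ be the restriction of P to the instances whose set of weights, multiplied by some positive rational, is contained in a member of $\mathcal S$. Let $\mathcal S_3$ consist of the members with at least three elements.

**Theorem 2.1**

*(a) If $H$ is bounded on $\mathcal S_3$, or $\mathcal S_3$ is empty, then $P(\mathcal S)$ is solvable in polynomial time.*

*(b) Otherwise $P(\mathcal S)$ is not solvable in polynomial time, unless every language in NP has polynomial-size circuits for infinitely many input lengths.*

*(c) If, given $N$, a member of $\mathcal S_3$ of height at least $N$ can be computed in time polynomial in $N$, then $P(\mathcal S)$ is NP-hard. It is strongly NP-hard if the elements of this member are polynomially bounded in $N$.*

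*Parts (b) and (c) hold even if there are no preloads and no two demands have a common end.*

## 3 A strongly polynomial algorithm for two weights

Suppose that every weight is $a$ or $b$. We replace the variables $x_i$ by the number of paths of each weight on each edge. We will see that every constraint then involves only two variables.

For $w\in\{a,b\}$, let $C^w_{r,s}$ be the set of demands of weight $w$ in $C_{r,s}$. Call $g\in\mathbb Z^E$ *admissible for $w$* if

$$\Delta^w_{r,s}=g_r+g_s-|C^w_{r,s}|$$

is nonnegative and even for all $r,s\in E$, including $r=s$. The next lemma is the ring case of the theorem of Okamura and Seymour [12]. We give a proof because the algorithm follows it. The exchange of cuts is the one used in [4] for the continuous relaxation.

**Lemma 3.1** *In any routing, the numbers of paths of weight $w$ on the edges form an admissible vector. Conversely, if $g$ is admissible for $w$, the demands of weight $w$ can be routed with at most $g_\ell$ paths on each edge $\ell$.*

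**Proof.** We consider only the demands of weight $w$ and omit the superscript. For the vector given by a routing, $\Delta_{r,s}$ is twice the number of paths containing both $r$ and $s$. This proves the first statement.

We prove the converse by induction on the number of demands. If there are none, $\Delta_{r,r}\ge0$ gives $g_r\ge0$. Otherwise take a demand $i$. Suppose we route it on a path $\Pi$, delete it, and decrease $g$ by one on $\Pi$. Then $\Delta_{r,s}$ decreases by two if $r,s\in\Pi$, and is unchanged otherwise. So admissibility is preserved unless $\Delta_{r,s}=0$ for some $r,s\in\Pi$.

Assume that both paths fail. Then $\Delta_{r,s}=\Delta_{u,v}=0$ for some $r,s\in\Pi_i^+$ and $u,v\in\Pi_i^-$, in the clockwise order $r,s,u,v$. These edges divide the nodes into consecutive arcs $I_1,I_2,I_3,I_4$, where $I_1$ lies between $r$ and $s$, and $I_1,I_3$ may be empty. Consider

$$|C_{r,u}|+|C_{s,v}|-|C_{r,s}|-|C_{u,v}|.$$

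A demand between $I_2$ and $I_4$ contributes two to this expression, and every other demand contributes zero. Since $i$ joins $I_2$ and $I_4$, we get $\Delta_{r,u}+\Delta_{s,v}\le-2$, a contradiction. $\square$

It follows that $z^*\le z$ if and only if there are vectors $g^a,g^b\in\{0,\dots,m\}^E$, admissible for $a$ and $b$ respectively, with

$$a\,g^a_\ell+b\,g^b_\ell+t_\ell\le z,\qquad \ell\in E.\tag{3}$$

The first part of the lemma also gives $|C^w_{r,s}|\equiv|C^w_{r,n}|+|C^w_{s,n}|\pmod 2$. Hence all the $\Delta^w_{r,s}$ are even if and only if, for some $\pi_w\in\{0,1\}$,

$$g^w_\ell\equiv\pi_w+|C^w_{\ell,n}|\pmod 2,\qquad \ell\in E.\tag{4}$$

We now apply the known encoding of bounded integer systems with two variables per inequality as 2-SAT formulas (see Hochbaum, Megiddo, Naor and Tamir [8]). Introduce boolean variables $[g^w_\ell\ge j]$ for $1\le j\le m$. The same symbol means *true* for $j\le0$ and *false* for $j>m$. The formula $\Phi(z,\pi_a,\pi_b)$ has the following clauses, for both weights, all edges, and $0\le j,j'\le m$:

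1. $[g^w_\ell\ge j+1]\Rightarrow[g^w_\ell\ge j]$;
2. $[g^w_\ell\ge j]\Rightarrow[g^w_\ell\ge j+1]$, if $j\not\equiv\pi_w+|C^w_{\ell,n}|\pmod2$;
3. $[g^w_r\ge j+1]\vee[g^w_s\ge|C^w_{r,s}|-j]$;
4. $\neg[g^a_\ell\ge j]\vee\neg[g^b_\ell\ge j']$, if $aj+bj'+t_\ell>z$.

**Algorithm SONET2**

> **begin**
>
> sort the values $t_\ell+aj+bj'$, for $\ell\in E$ and $0\le j,j'\le m$;
>
> find by binary search the least such value $z$ for which one of the four formulas $\Phi(z,\pi_a,\pi_b)$ is satisfiable;
>
> read $g^a,g^b$ from a satisfying assignment and compute all $\Delta^w_{r,s}$;
>
> **for** $i:=1$ **to** $m$ **do**
>
> > **if** $\Delta^{w_i}_{r,s}>0$ for all $r,s\in\Pi_i^+$ **then** $\Pi:=\Pi_i^+$ **else** $\Pi:=\Pi_i^-$;
> >
> > route $i$ on $\Pi$ and subtract 2 from $\Delta^{w_i}_{r,s}$ for all $r,s\in\Pi$
>
> **endfor**
>
> **end.**

**Theorem 3.2** *If the weights take at most two values, algorithm SONET2 solves P with $O(mn(m+n)\log(mn))$ operations.*

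**Proof.** The assignments satisfying the clauses of type 1 correspond to the pairs $g^a,g^b\in\{0,\dots,m\}^E$. A clause of type 2 forbids the value $j$, so these clauses express (4). A clause of type 3 says that $g^w_r\le j$ implies $g^w_s\ge|C^w_{r,s}|-j$. Taken over all $j$, this is equivalent to $\Delta^w_{r,s}\ge0$. The clauses of type 4 are equivalent to (3).

Thus one of the four formulas is satisfiable exactly when $z\ge z^*$. Since $z^*$ is one of the sorted values, the search finds it. By the proof of Lemma 3.1, the final loop constructs a routing of this value. The operations are counted below. $\square$

### 3.1 Complexity and implementation

Each formula has $O(n^2m+nm^2)$ clauses and is solved in linear time [1]. There are at most $n(m+1)^2$ values to sort, so $O(\log(mn))$ formulas are examined. Computing the numbers $|C^w_{r,s}|$ and executing the final loop take $O(mn^2)$ operations. Weights and preloads are only added and compared, so the algorithm is strongly polynomial.

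## 4 A reduction for three weights

A reduction from Partition takes its weights from the instance to be encoded. Here the three weights are prescribed, and the construction must work whatever their ratios are.

**Theorem 4.1** *Let $G$ be a graph with $q$ vertices, let $2\le k\le q$, and let three distinct positive integers be given which satisfy one of the following conditions:*

*(A) their height exceeds $200q^{16}$;*

*(B) the largest is at least $2k+2$ times the middle one.*

*One can construct in polynomial time an integer $z$ and an instance of P, with $q^{O(1)}$ nodes and demands and with weights among the three integers, such that $z^*\le z$ if and only if $G$ has a clique of size $k$. The instance has no preloads, and no two demands have a common end.*

We first assign roles to the weights. We then build a system of inequalities on the prefixes of two orders of the demands, and finally realize this system on a ring.

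### 4.1 The roles of the weights

In case (B) we name the weights so that $c<a<b$. In case (A) put $M=10q^8$. For weights named $a,b,c$, a *short relation* is an integer vector $(\xi,\eta,\zeta)$ with $a\xi+b\eta+c\zeta=0$ and with entries at most $M$ in absolute value.

**Lemma 4.2** *In case (A) the weights can be named, in polynomial time, so that:*

*(R1) no short relation has $\xi\le0<\eta$;*

*(R2) no short relation has $\eta=0$ and $|\zeta|=1$.*

**Proof.** Suppose there were two linearly independent short relations. Their cross product would be a nonzero integer vector proportional to $(a,b,c)$, with entries at most $2M^2$ in absolute value. The height would then be at most $2M^2=200q^{16}$. Hence all short relations are proportional.

We look for a nonzero short relation by enumeration. If there is none, any naming will do. If it has three nonzero entries, two have the same sign, and we call the corresponding weights $a$ and $b$. Every nonzero short relation then has $\xi\eta>0$, which gives both properties.

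Otherwise exactly one entry is zero. We call the corresponding weight $b$ and name the others so that $c<a$. Every nonzero short relation then has $\eta=0$ and $|\zeta|>|\xi|\ge1$. $\square$

### 4.2 The construction

Let $G$ have vertex set $\{1,\dots,q\}$. Put $K=2k$ and consider variables $y_1,\dots,y_K\in\{1,\dots,q\}$. A *test* $(i,u,j,v)$, where $i\le k<j$, is the condition "$y_i\ne u$ or $y_j\ne v$". Form the list of the following tests, for $1\le i,i'\le k$:

- $(i,u,k+i,v)$, for $u\ne v$;
- $(i,u,k+i',v)$, for $i\ne i'$ and $u,v$ equal or nonadjacent.

These tests all hold if and only if $y_{k+i}=y_i$ for all $i\le k$ and $y_1,\dots,y_k$ form a clique of size $k$. Concatenate $Kq$ copies of the list, and denote the resulting tests by $(i_\tau,u_\tau,j_\tau,v_\tau)$, $\tau=1,\dots,T$. We have $T\le2k^3q^3$.

*Blocks.* The demands are partitioned into the following blocks, where $1\le j\le K$:

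- $A_{\tau,j}$, for $0\le\tau\le T$, with $q$ demands $A^1,\dots,A^q$ of weight $a$;
- $B_{\tau,j}$, for $1\le\tau\le T$, with $q$ demands $B^1,\dots,B^q$ of weight $b$;
- $\Gamma_\tau$, for $1\le\tau\le T$, with two demands $\Gamma^1,\Gamma^2$ of weight $c$.

Thus $m=(2T+1)Kq+2T\le M$. The $A$-blocks will store the variables, the $B$-blocks will copy them, and the $\Gamma$-blocks will perform the tests.

*The two orders.* We define an *origin order* and a *destination order* of $D$. Both are divided into consecutive *slots* $(\tau,j)$, with $0\le\tau\le T+1$ and $1\le j\le K$. Slot $(\tau,j)$ has number $\sigma=\tau K+j$. In the following description, blocks which do not exist are omitted.

- In the origin order, slot $(\tau,j)$ contains $A_{\tau,j}$ and $B_{\tau,j}$, arranged as $A^1,B^1,\dots,A^q,B^q$. If $j=i_\tau$, the demands $\Gamma^1,\Gamma^2$ of $\Gamma_\tau$ are inserted immediately after $A^{u_\tau}$.
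- In the destination order, slot $(\tau,j)$ contains $A_{\tau-1,j}$ and $B_{\tau,j}$, arranged as $B^1,A^1,\dots,B^q,A^q$. If $j=j_\tau$, the demands $\Gamma^1,\Gamma^2$ of $\Gamma_\tau$ are inserted immediately after $B^{v_\tau}$.

Given $x\in\{0,1\}^D$, a demand of weight $a$ or $c$ is *marked* if $x_i=1$, and a demand of weight $b$ is *marked* if $x_i=0$. We call $x$ *regular* if each block has exactly one marked demand. In this case $\alpha_{\tau,j}$, $\beta_{\tau,j}$ and $\gamma_\tau$ denote the indices of the marked demands of $A_{\tau,j}$, $B_{\tau,j}$ and $\Gamma_\tau$.

*Frame constraints.* If $U$ is a union of blocks, $X(U)$ has the same value $\bar X(U)$ for all regular $x$. Let $U(\sigma)$ and $V(\sigma)$ be the unions of the first $\sigma$ slots of the origin order and of the destination order, respectively. For every $\sigma$ we impose

$$X(U(\sigma))\le\bar X(U(\sigma)),\qquad X(V(\sigma))\ge\bar X(V(\sigma)).\tag{5}$$

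For the last slot these give $X(D)=\bar X(D)$.

*Local constraints.* Fix a slot $(\tau,j)$ with $1\le\tau\le T$. Write $\alpha=\alpha_{\tau,j}$ and $\alpha'=\alpha_{\tau-1,j}$, and omit the other subscripts. Let $[\cdot]$ be 1 if the enclosed condition holds and 0 otherwise.

Each row of the following table describes a prefix of one of the two orders. For regular $x$, the value of $X$ on this prefix is the displayed expression plus a constant $\mu$ depending only on the prefix. We impose the bound in the last column. Here $p=1,\dots,q-1$ and $\lambda=\min(a,b,c)$.

| Order | Prefix ends with | $X-\mu$ for regular $x$ | Bound on $X-\mu$ |
|---|---|---|---|
| origin | $B^p$ | $a[\alpha\le p]+b[\beta>p]$ | $\le\max(a,b)$ |
| destination | $A^p$ | $a[\alpha'\le p]+b[\beta>p]$ | $\ge\min(a,b)$ |
| origin, if $j=i_\tau$ | $\Gamma^1$ | $a[\alpha\le u]+b[\beta\ge u]+c[\gamma=1]$ | $\le a+b+c-\lambda$ |
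| destination, if $j=j_\tau$ | $\Gamma^1$ | $a[\alpha'<v]+b[\beta>v]+c[\gamma=1]$ | $\ge\lambda$ |

For regular $x$, an upper bound fails exactly when all its indicators are 1. A lower bound fails exactly when all its indicators are 0.

### 4.3 Correctness

The next lemma is the only place where (A) or (B) is needed.

**Lemma 4.3** *Every $x\in\{0,1\}^D$ which satisfies (5) is regular.*

**Proof.** The *excess* of a block is its number of marked demands minus one. It is at least $-1$, and any sum of excesses of distinct blocks is at most $M$ in absolute value. Let $\varepsilon_\tau\in\{-1,0,1\}$ be the excess of $\Gamma_\tau$.

Let $e_a(\sigma)$, $e_b(\sigma)$ and $e^+(\sigma)$ be the total excesses of the $A$-, $B$- and $\Gamma$-blocks in $U(\sigma)$. Let $e^-(\sigma)$ be that of the $\Gamma$-blocks in $V(\sigma)$. All four are zero for $\sigma\le0$. Constraints (5) read

$$\varphi(\sigma):=a\,e_a(\sigma)-b\,e_b(\sigma)+c\,e^+(\sigma)\le0,$$

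$$\psi(\sigma):=a\,e_a(\sigma-K)-b\,e_b(\sigma)+c\,e^-(\sigma)\ge0.$$

Let $E_a,E_b,E_c$ be the total excesses of the three kinds of blocks. The last slot gives

$$aE_a-bE_b+cE_c=0.\tag{6}$$

For $\sigma=\tau K+j$, the difference $e^+(\sigma)-e^-(\sigma)$ is $\varepsilon_\tau$ if $\Gamma_\tau$ exists and $i_\tau\le j<j_\tau$, and is zero otherwise. Summing $\varphi-\psi$ over $\tau$ for fixed $j$, the terms in $e_a$ telescope:

$$\sum_{\tau=0}^{T+1}(\varphi-\psi)(\tau K+j)=aE_a+c\sum_{\tau:\ i_\tau\le j<j_\tau}\varepsilon_\tau.\tag{7}$$

Every term on the left is nonpositive. For $j=K$ the last sum is empty, so $E_a\le0$. For $j=k$ it contains every $\varepsilon_\tau$, so by (6) the right-hand side is $bE_b$. Hence $E_b\le0$. We now show that $E_b=0$.

*Case (A).* By (6), $(E_a,-E_b,E_c)$ is a short relation. Since $E_a\le0$, property (R1) excludes $E_b<0$.

*Case (B).* We prove by induction that $e_b(\sigma)=0$ for every $\sigma$. Assume this for all smaller arguments. From $\varphi(\sigma)\le\psi(\sigma-1)$ we obtain

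$$b\,e_b(\sigma)\ge a\bigl(e_a(\sigma)-e_a(\sigma-1-K)\bigr)+c\bigl(e^+(\sigma)-e^-(\sigma-1)\bigr).$$

The first difference is a sum of at most $K+1$ excesses. The second is the sum of the $\varepsilon_\tau$ with $\tau K+i_\tau\le\sigma\le\tau K+j_\tau$, and there is at most one such $\tau$. Since $c<a$ and $b\ge(K+2)a$, we get $b\,e_b(\sigma)\ge-(K+1)a-c>-b$.

From $\psi(\sigma)\ge\varphi(\sigma-K)$ we obtain

$$b\,e_b(\sigma)\le c\bigl(e^-(\sigma)-e^+(\sigma-K)\bigr).$$

This difference is the sum of the $\varepsilon_\tau$ with $\sigma-K<\tau K+i_\tau<\tau K+j_\tau\le\sigma$. There are at most two such $\tau$, so $b\,e_b(\sigma)\le2c<b$. The integer $e_b(\sigma)$ is therefore zero.

In both cases the sum (7) vanishes for $j=k$, and so does each of its terms. Thus, for $1\le\tau\le T$ and $\sigma=\tau K+k$,

$$a\bigl(e_a(\sigma)-e_a(\sigma-K)\bigr)+c\,\varepsilon_\tau=0.$$

The values $\varepsilon_\tau=\pm1$ are excluded by (R2) in case (A), and by $c<a$ in case (B). So every $\varepsilon_\tau$ is zero, and (6) gives $E_a=0$.

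The sum (7) now vanishes for every $j$. As $\varphi\le0\le\psi$, we have $\varphi=\psi=0$ everywhere, and hence $a\,e_a(\sigma)=b\,e_b(\sigma)$. In case (B) the right-hand side is zero. In case (A), if the two sides were nonzero, one of the short relations $\pm(e_a(\sigma),-e_b(\sigma),0)$ would violate (R1). So $e_a$ and $e_b$ vanish identically, and every block has excess zero. $\square$

The next proof uses a device of Lokshtanov, Marx and Saurabh [11]: the tests are repeated until all the monotone quantities must stay constant during one repetition.

**Lemma 4.4** *The frame and local constraints have a solution in $\{0,1\}^D$ if and only if $G$ has a clique of size $k$.*

**Proof.** By Lemma 4.3, the solutions of (5) are exactly the regular vectors. For such a vector the first two rows of the table, taken over all $p$, are equivalent to

$$\alpha_{\tau-1,j}\le\beta_{\tau,j}\le\alpha_{\tau,j}.\tag{8}$$

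Given (8), the other two rows forbid precisely the two situations

$$\gamma_\tau=1\ \text{ and }\ \alpha_{\tau,i_\tau}=\beta_{\tau,i_\tau}=u_\tau;\qquad
\gamma_\tau=2\ \text{ and }\ \alpha_{\tau-1,j_\tau}=\beta_{\tau,j_\tau}=v_\tau.\tag{9}$$

Suppose $y$ passes all the tests. Set every $\alpha_{\tau,j}$ and $\beta_{\tau,j}$ equal to $y_j$. Set $\gamma_\tau=2$ if $y_{i_\tau}=u_\tau$, and $\gamma_\tau=1$ otherwise. Then (8) holds and neither situation in (9) occurs.

Conversely, take a solution. By (8), the $K$ sequences $\alpha_{0,j},\dots,\alpha_{T,j}$ are nondecreasing, so together they have at most $K(q-1)$ strict increases. There are $Kq$ copies of the list. In one of them, therefore, (8) holds with equality for all its indices $\tau$ and all $j$. Let $y_j$ be the common value of the $\alpha_{\tau,j}$ and $\beta_{\tau,j}$ in this copy. If $y$ failed test $\tau$ of the copy, (9) would exclude both values of $\gamma_\tau$. Hence $y$ passes all the tests. $\square$

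**Proof of Theorem 4.1.** Take a ring with $2m$ nodes. Place the origins on nodes $1,\dots,m$ in the origin order, and the destinations on nodes $m+1,\dots,2m$ in the destination order. Equations (1) and (2) apply with $h=m$.

Put $X^*=\bar X(D)$. Our system can be written as

$$X(D)=X^*,\qquad X(U_r)\le\theta_r\quad(0<r<m),\qquad X(V_s)\ge\theta_s\quad(m<s<2m),$$

where $\theta_r=w(D)$ and $\theta_s=0$ for unconstrained prefixes. Define capacities

$$L_m=X^*,\quad L_{2m}=w(D)-X^*,\quad L_r=2\theta_r-X^*+w(D\setminus U_r),\quad L_s=X^*-2\theta_s+w(V_s).$$

The inequalities $F_m\le L_m$ and $F_{2m}\le L_{2m}$ together say that $X(D)=X^*$. By (1) and (2), the system is then equivalent to $F_\ell\le L_\ell$ for all $\ell$.

The construction gives each $L_\ell$ as an integer combination of $a,b,c$ with coefficients of absolute value less than some $R=O(m)$. Let $z=R(a+b+c)$ and $t_\ell=z-L_\ell$. Then $t_\ell$ is a nonempty sum of at most $6R$ terms from $\{a,b,c\}$. With these preloads, Lemma 4.4 shows that $z^*\le z$ if and only if $G$ has a clique of size $k$.

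It remains to replace the preloads by short demands, in the spirit of [14, 3]. A *nest* for $\ell$ is a path on $2f$ new nodes, where $f$ is the number of terms of $t_\ell$. For $p=1,\dots,f$, the $p$-th term is the weight of a demand joining the $p$-th node from the left to the $p$-th node from the right. Subdivide each edge $\ell$ so that it contains two disjoint nests, and drop the preloads.

If every new demand is routed inside its nest, the pieces of $\ell$ have load at most $F_\ell+t_\ell$. Conversely, in any routing, each demand of the two nests of $\ell$ uses one of their two central edges. One of these edges therefore has load at least $F_\ell+t_\ell$. The optimum is unchanged, and the instance has the required form. $\square$

Condition (B) does not involve $q$, which gives a further consequence.

**Corollary 4.5** *Fix positive integers $c<a$. Problem P with weights in $\{c,a,W\}$ is W[1]-hard with parameter $W$. An algorithm for it with running time $f(W)(n+m)^{o(W)}$ would find cliques of size $k$ in time $f'(k)\,q^{o(k)}$, for some function $f'$.*

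**Proof.** Apply Theorem 4.1 with $W=(2k+2)a$. Clique is W[1]-hard with parameter $k$ [5]. $\square$

## 5 An exact algorithm for bounded height

To complete the classification we need an algorithm for the remaining weight sets. Let $S$ be the set of weights of an instance, $W=\max S$, $H=H(S)$ and $\kappa=\min(W,H^3)$.

Each weight is $W$ times a fraction whose terms are at most $H$. Hence $|S|\le H^2$, and also $|S|\le\kappa$. In particular the sums $w(U)$, $U\subseteq D$, take at most $(m+1)^\kappa$ values.

**Lemma 5.1** *Any two lists of $\kappa$ elements of $S$ have nonempty sublists with equal sums.*

**Proof.** If $\kappa=H^3$, some $u$ occurs at least $H$ times in the first list and some $v$ at least $H$ times in the second. Take $v/\gcd(u,v)$ copies of $u$ and $u/\gcd(u,v)$ copies of $v$.

If $\kappa=W$, we use a classical pigeonhole argument. Let the total of the first list be at most that of the second. For each of the $W+1$ prefix sums of the first list, take the smallest prefix sum of the second which is at least as large. The differences lie in $\{0,\dots,W-1\}$, so two of them coincide. The segments between the corresponding prefixes have equal positive sums. $\square$

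We may assume that each node is an end of at most one demand. To achieve this, replace a node by a path with one node for each demand ending there, and ignore the new edges in the objective function.

Given a routing and $0\le r\le s\le n$, call a demand *doubled at $(r,s)$* if its path contains both edges $r$ and $s$. A *sweep* is a sequence of pairs $(r,s)$ leading from $(0,h)$ to $(h,n)$, for some $h$, in which each step increases one coordinate by one. The next proof applies the uncrossing of parallel demands from [13] to groups of equal weight.

**Lemma 5.2** *Some optimal routing has a sweep at each pair of which at most $2\kappa-1$ demands are doubled.*

**Proof.** Among the optimal routings choose one minimizing $\sum_\ell F_\ell$. A demand doubled at $(r,s)$ has both ends or neither end in $\{r+1,\dots,s\}$. Call it *inner* or *outer* accordingly. The unused path of an inner demand stays inside this node set, and that of an outer demand stays outside.

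Suppose there are $\kappa$ demands of each kind. By Lemma 5.1 there are nonempty sets $I$ of inner and $O$ of outer demands with $w(I)=w(O)$. Reverse all of them. The traffic on an edge changes by $2w(J)-w(I)-w(O)$, where $J$ is the set of reversed demands which did not use the edge. Since $J\subseteq I$ or $J\subseteq O$, no traffic increases. On edge $r$ it decreases, contrary to our choice. So one of the two kinds has at most $\kappa-1$ members.

Let $\delta(r,s)$ be the number of inner demands minus the number of outer demands. Increasing $s$ by one affects only the demand with an end at node $s+1$, if there is one. This demand may become inner or cease to be outer, but not both. Thus $\delta$ changes by $0$ or $+1$. Similarly, increasing $r$ changes $\delta$ by $0$ or $-1$.

Since $\delta(0,0)\le0\le\delta(0,n)$, there is an $h$ with $\delta(0,h)=0$. Then also $\delta(h,n)=-\delta(0,h)=0$. Start at $(0,h)$. While $r<h$ and $s<n$, increase $s$ if $\delta=0$ and increase $r$ if $\delta=1$. Afterwards go straight to $(h,n)$. On this last part $\delta$ is monotone and ends at zero. So $\delta\in\{0,1\}$ throughout the sweep, and the bound follows. $\square$

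**Theorem 5.3** *Problem P can be solved with $(n+m)^{O(\kappa)}$ operations, where $\kappa=\min(W,H^3)$.*

**Proof.** We enumerate $h$ and the set of at most $2\kappa-1$ demands doubled at $(0,h)$. This fixes the path of every demand outside $C_{0,h}$. We add the traffic of these demands to the preloads and remove them from $D$. After exchanging ends where necessary, the remaining demands satisfy $o_i\le h<d_i$. We also enumerate the value $X^*$ of $X(D)$.

The remaining demands doubled at $(r,s)$ are those of $U_r\setminus V_s$ with $x_i=1$ and those of $V_s\setminus U_r$ with $x_i=0$. A *state* is a quadruple $(r,s,Y,Z)$, with $r\le h\le s$. Here $Y$ is this set of doubled demands, required to have at most $2\kappa-1$ elements, and $Z=X(U_r\cap V_s)$.

The set $Y$ determines $x$ on the symmetric difference of $U_r$ and $V_s$. So a state determines $X(U_r)$ and $X(V_s)$, and through (1) and (2) the loads of $r$ and $s$. Its *cost* is the larger of these loads, disregarding an ignored edge.

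A transition increases $r$ or $s$ and so passes one node. If this is the first end of a demand $i$ to be passed, we choose $x_i$ and update $Y$. If it is the second, we read $x_i$ from $Y$, remove $i$ from $Y$ if present, and add $w_ix_i$ to $Z$. At any other node, $Y$ and $Z$ are unchanged.

A sequence of transitions from $(0,h,\emptyset,0)$ to $(h,n,\emptyset,X^*)$ chooses each $x_i$ once and visits every edge. It defines a routing whose value is the largest cost met. By Lemma 5.2, an optimal routing arises in this way for one of the enumerated choices. It is found by a bottleneck path computation in the acyclic graph of states. The numbers of choices and of states are both $(n+m)^{O(\kappa)}$. $\square$

### 5.1 Proof of the classification

**Proof of Theorem 2.1.** (a) An instance with at most two distinct weights is solved by Theorem 3.2. For any other instance the height is bounded by a constant, and Theorem 5.3 applies.

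(c) Every member of $\mathcal S_3$ contains a triple of the same height, namely a pair attaining the height and any third element. Given a graph with $q$ vertices, compute a member of height greater than $200q^{16}$ and apply Theorem 4.1 to such a triple. This is a polynomial reduction from Clique, which is NP-hard [9]. If the weights are polynomially bounded, so are all the numbers produced.

(b) The members of $\mathcal S_3$ contain triples of arbitrarily large height $H$. The two smaller elements of such a triple are the largest one multiplied by fractions with denominators at most $H$. So the triple can be scaled to integers not exceeding $H^2$.

For large $H$, let $q$ be the largest integer with $200q^{16}<H$. The scaled triple has $O(\log q)$ bits. Build it into the reduction of Theorem 4.1 and compose with a polynomial algorithm for $P(\mathcal S)$. This gives circuits of size polynomial in $q$ for Clique on $q$-vertex graphs, for infinitely many $q$.

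For any language in NP there is a constant $d$ such that its inputs of length $N\ge2$ reduce to Clique on at most $N^d$ vertices. Adding isolated vertices, we obtain polynomial-size circuits for the infinitely many lengths $N=\lfloor q^{1/d}\rfloor$. $\square$

The sets $\{r,r+1,r+2\}$ and $\{1,2,2^j\}$, $j\ge2$, have heights $r+2$ and $2^j$. By part (c), each of these two families is strongly NP-hard.

## 6 Some final remarks

Algorithm SONET2 accepts preloads, so it can be called at any node of a branch-and-bound tree such as that of [4]. It suffices to branch on the demands outside the two most frequent weights. If there are $m'$ of them, $2^{m'}$ calls solve the instance exactly. We have not tested this computationally. The exponent in Theorem 5.3 makes that algorithm mainly of theoretical interest.

The assumption in Theorem 2.1(b) is stronger than $\mathrm P\ne\mathrm{NP}$. We use it because an arbitrary family may supply suitable triples only for a sparse set of input sizes, and need not be computable. For the families of part (c), $\mathrm P\ne\mathrm{NP}$ suffices.

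Corollary 4.5 uses weights of very different sizes. We leave open whether P is fixed-parameter tractable in the height when the ratio of the largest to the smallest weight is bounded.

## References

[1] B. Aspvall, M. F. Plass and R. E. Tarjan, "A linear-time algorithm for testing the truth of certain quantified boolean formulas", *Information Processing Letters* **8**, 121–123 (1979).

[2] S. Cosares and I. Saniee, "An optimization problem related to balancing loads on SONET rings", *Telecommunication Systems* **3**, 165–181 (1994).

[3] K. Däubel, "An improved upper bound for the ring loading problem", arXiv:1904.02119 (2019).

[4] M. Dell'Amico, M. Labbé and F. Maffioli, "Exact solution of the SONET Ring Loading Problem", Report 140, Dipartimento di Economia Politica, Università di Modena (1996).

[5] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]", *Theoretical Computer Science* **141**, 109–131 (1995).

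[6] A. Frank, "Edge-disjoint paths in planar graphs", *Journal of Combinatorial Theory B* **39**, 164–178 (1985).

[7] A. Frank, T. Nishizeki, N. Saito, H. Suzuki and É. Tardos, "Algorithms for routing around a rectangle", *Discrete Applied Mathematics* **40**, 363–378 (1992).

[8] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality", *Mathematical Programming* **62**, 69–83 (1993).

[9] R. M. Karp, "Reducibility among combinatorial problems", in *Complexity of Computer Computations*, Plenum Press, 85–103 (1972).

[10] S. Khanna, "A polynomial time approximation scheme for the SONET ring loading problem", *Bell Labs Technical Journal* **2**, 36–41 (1997).

[11] D. Lokshtanov, D. Marx and S. Saurabh, "Known algorithms on graphs of bounded treewidth are probably optimal", *ACM Transactions on Algorithms* **14**, Article 13 (2018).

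[12] H. Okamura and P. D. Seymour, "Multicommodity flows in planar graphs", *Journal of Combinatorial Theory B* **31**, 75–81 (1981).

[13] A. Schrijver, P. Seymour and P. Winkler, "The ring loading problem", *SIAM Journal on Discrete Mathematics* **11**, 1–14 (1998).

[14] M. Skutella, "A note on the ring loading problem", *SIAM Journal on Discrete Mathematics* **30**, 327–342 (2016).

[15] F. Unda, "An upper bound of $L^*+\frac54D$ for the Ring Loading Problem", arXiv:2612.08877 (2026).
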